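# The Price of Truthfulness in Federated Learning with Crowdsourced Data Labeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) with crowdsourced data labeling, the server cannot see whether a client labels her data, how large her mini-batches are, or whether her updates are genuine. Zhao, Gong and Mao elicit all three while paying only the clients' costs. Their reward can be arbitrarily negative, and their guarantee is for a surrogate payoff. We study what is possible when payoffs are exact and rewards lie in $[0,B]$. We consider a $d$-dimensional Gaussian task with $N$ clients and $T\ge2$ rounds, and allow any reward computed from the full transcript and the test data. Let $c_l$ be a client's labeling cost and $C$ her computation cost. We first prove lower bounds and then design matching mechanisms. For fixed $d\ge2$ and $T$, the least feasible $B$ is $\Theta(\sqrt N)$ if $c_l\le C$, is $\Theta(N)$ if $c_l$ is moderately larger, and is $e^{\Theta(N)}$ once $c_l$ exceeds a constant multiple of $dC$. For $c_l<C$ we also find the tradeoff between $B$ and the expected payment, including its leading constant.

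## I. Introduction

FL trains a model on data that stay with the clients. When the clients also label these data, the quality of the model rests on three hidden choices: the labeling effort, the mini-batch size, and the reported update.

Zhao, Gong and Mao [1] posed the problem of eliciting these choices jointly. Their LCEME mechanism pays an affine function of the final model's loss on one test sample. They prove truthfulness and individual rationality after replacing the loss by an upper bound on it. Under that replacement, each client's expected reward equals her cost. The assigned batch size only has to exceed a threshold that depends on the labeling cost.

A crowdsourcing platform usually cannot fine its workers or offer unlimited prizes. It is therefore natural to ask for the same guarantees with exact payoffs and bounded, nonnegative rewards. One might hope to get them by using every client's updates rather than one test loss.

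We show that this is impossible, and we determine what can be achieved instead. The obstacle is the broadcast model. It tells a client almost everything her own data would, so she can produce plausible updates without working. The resulting price depends sharply on the ratio of labeling cost to computation cost.

Our contributions are the following.

- We reduce every truthful mechanism to a game played in the last round. This gives three lower bounds on the reward range, of orders $\sqrt N$, $N$ and $e^{\Omega(N)}$. They hold even if the server eventually learns the optimal model.
- We design mechanisms that match the three bounds, the last one in the order of its exponent. The first transition is at $c_l=C$, and the exponential regime begins at $c_l=\Theta(dC)$.
- For $c_l<C$ we find the asymptotically optimal expected payment. With one test sample and a polynomial cap, it exceeds the cost by a factor of order $\sqrt{NT/d}$, up to the square root of a logarithm.

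Section II discusses earlier work and Section III sets up the problem. Section IV gives the lower bounds and Section V the mechanisms. Section VI is a numerical example, and Section VII concludes.

## II. Related Work

**Incentive Mechanisms for Federated Learning.** Like [1], the mechanisms in [2], [3] buy sampling effort at cost, using rewards that are unbounded below. Payments that deter manipulated updates are studied in [4], [5]. For a single data collector, a linear contract with one test sample obtains a constant fraction of the first-best utility [6]. Closer to our lower bounds, [7], [8] show that accuracy-based payments diverge when a worker can copy an increasingly accurate external model. In our setting the training itself produces that model, and the reward function is arbitrary.

**Contracts for Information Acquisition.** Bounded scoring rules and minimum nonnegative payments for binary effort are studied in [9] and [10]. Our half-space bet is a relative of the V-shaped rules of [9]. The closest work is by Wu [11], where the agent chooses a signal's precision and rewards are bounded and nonnegative. That paper shows that cutoff rules are optimal among rewards depending only on the prediction error, and notes that this restriction loses generality under a Gaussian prior. We optimize without the restriction and gain an unbounded factor (Remark 4). Li and Libgober [12] give conditions, in a different model, under which one final report suffices. The square-root value of weak information at an indifference point is known [13]. Our exponential bound adapts the idea of randomized multilevel debiasing [14]. We know of no earlier version of the two transitions or of the exact tradeoff.

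## III. System Model and Problem Formulation

### A. FL with Crowdsourced Data Labeling

There are $N\ge2$ equally weighted clients and $T\ge2$ rounds, with one local iteration per round. The loss is $f(w;\xi)=\frac12|w-\xi|^2$ on $\mathbb R^d$. A correctly labeled sample is $\xi\sim\mathcal N(\theta,I)$. The optimal model $\theta\sim\mathcal N(0,I/n_0)$ is unknown to everyone during training.

**Labeling and Computation.** Before training, a client chooses a labeling effort $e\in\{0,1\}$ and batch sizes $D_1,\dots,D_T\ge0$. Her cost is $c_le+c_p\sum_tD_t$, with $c_l\ge0$ and $c_p>0$. Batch sizes are real numbers, as in the analysis of [1]. If $e=1$, she observes in round $t$ the mean of $D_t$ fresh samples, which has law $\mathcal N(\theta,I/D_t)$. If $e=0$, her data are independent of $\theta$.

**Reporting.** In round $t$ the server broadcasts $w_{t-1}$, where $w_0=0$. Client $i$ returns a gradient, which we write as $w_{t-1}-x_t^i$. With fixed step sizes $\eta_t\in(0,1]$, the update is

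$$w_t=(1-\eta_t)w_{t-1}+\frac{\eta_t}{N}\sum_i x_t^i. \tag{1}$$

A report may be any randomized function of what the client has seen. The server assigns a batch size $D>0$. A client is *truthful* if $e=1$, every $D_t$ equals $D$, and every $x_t^i$ is her batch mean.

In [1], batch sizes are constant over time and a client can only scale her gradient by a constant. Section IV-C treats that smaller class.

### B. Truthful Mechanisms with Bounded Rewards

After training, the server sees $k$ test samples. We allow $k=\infty$, meaning that it learns $\theta$. A reward is any measurable function of all reports and the test data. Randomized rewards can be replaced by their means.

**Definition 1.** A mechanism is *truthful with cap $B$* if its rewards lie in $[0,B]$ and truthful play maximizes each client's expected reward minus cost when the others are truthful.

Such a mechanism is individually rational, because doing nothing has nonnegative payoff. Adding a constant to a reward preserves truthfulness, so lower bounds on $B$ also bound the range of rewards that include fines.

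**Definition 2.** $B^*$ is the infimum of the feasible caps. $P^*(B)$ is the infimum of a client's expected reward over truthful mechanisms with cap $B$.

We fix one client and drop her index. Define

$$m=TD,\qquad C=c_pm,\qquad \nu=n_0+(N-1)D(T-1),\qquad K=(N-1)D+k.$$

Here $\nu$ is the precision of what she knows before the last round without working. The quantity $K$ is the precision of the data she never sees before reporting. Further, let

$$\rho(n)^2=\frac{n}{n+\nu}\cdot\frac{K}{K+\nu},\qquad \rho=\rho(m),\qquad s=\frac{\rho}{\sqrt{1-\rho^2}},\qquad \kappa=\rho\sqrt d,$$

$$\bar C=C(1+m/\nu),\qquad \Delta=c_l+C-2\bar C.$$

If $N\to\infty$ with the other parameters fixed, then $\bar C\to C$ and $\Delta\to c_l-C$. In this limit,

$$\rho^{-2}\sim N(T-1)\ \text{ for finite }k,\qquad \rho^{-2}\sim N(T-1)/T\ \text{ for }k=\infty. \tag{2}$$

We write $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. The hazard rate $\varphi/\bar\Phi$ is increasing and lies in $[\tau,\tau+1]$ at $\tau\ge0$. The mean norm of a standard Gaussian vector is $\chi_d\in[\sqrt{2d/\pi},\sqrt d]$. Implied constants are absolute unless a parameter is declared fixed.

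## IV. Lower Bound Analysis

### A. Reduction to the Last Round

Let $y_t$ be the average of the other clients' batch means in round $t$, and let $y=(y_1,\dots,y_{T-1})$. These variables do not depend on our client's behavior. By (1), she knows $y$ before her last report. Given $y$,

$$\theta\sim\mathcal N(\hat\theta,I/\nu),\qquad \hat\theta=\frac{(N-1)D}{\nu}\sum_{t<T}y_t .$$

Let $z$ be the pooled mean of the others' last batches and the test samples. Let $\bar x$ be the mean of $n$ samples of her own, and put

$$u=\frac{z-\hat\theta}{\sqrt{1/\nu+1/K}},\qquad v=\frac{\bar x-\hat\theta}{\sqrt{1/\nu+1/n}}.$$

Then $u$ and $v$ are standard Gaussian vectors with cross-covariance $\rho(n)I$, and the pair is independent of $y$.

In the *last-round game*, the client chooses $e$ and $n$ at cost $c_le+c_pn$. She sees $y$, and also $v$ if $e=1$ and $n>0$. She then announces $a\in\mathbb R^d$ and receives $R(a,u,y)$. We call $R$ truthful if $e=1$, $n=m$, $a=v$ is optimal.

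**Lemma 1.** A truthful FL mechanism with cap $B$ and expected reward $P$ exists if and only if a truthful $R$ with values in $[0,B]$ and expected reward $P$ exists.

*Proof.* Take a truthful FL reward $r$. Apart from $(y,z)$, the others' data and the test data consist of residuals that are independent of $(\theta,y,z)$ and of the client's data. Averaging over them, we may write $r=r(x_1,\dots,x_T,y,z)$.

For $q\in(\mathbb R^d)^{T-1}$ and $\bar x$ a mean of $m$ samples, define

$$\tilde r(q,x,y,z)=r\Big(q,\ Tx-\sum_{t<T}q_t,\ y,z\Big),\qquad J(q,x)=E[\tilde r(q,x,y,z)\mid \bar x=x].$$

Let $x'=(x_1,\dots,x_{T-1})$ be the truthful early reports. The differences $x_t-\bar x$ are independent of $(\bar x,y,z)$, so $P=EJ(x',\bar x)$.

At no extra cost, the client can process all $m$ samples in round 1. She can then generate $x'$ from its conditional law given $\bar x$, draw an independent standard Gaussian $q$, and use whichever has the larger value of $J$. Truthfulness therefore gives $J(q,\bar x)\le J(x',\bar x)$ almost surely.

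The triple $(q,x',\bar x)$ has a positive density, so this inequality holds Lebesgue almost everywhere. Exchanging $q$ and $x'$ turns it into an equality. Hence $EJ(q,\bar x)=P$. In other words, sending pure noise until the last round is also a best response.

Now set $R(a,u,y)=E_q\,\tilde r\big(q,\ \hat\theta+a\sqrt{1/\nu+1/m},\ y,z\big)$. Every last-round strategy can be played in FL by sending noise first and taking $D_T=n$. So $R$ is truthful and pays $P$.

Conversely, given $R$, pay $R(a,u,y)$ with

$$a=\frac{T^{-1}\sum_tx_t-\hat\theta}{\sqrt{1/\nu+1/m}}. \tag{3}$$

Any FL strategy with $\sum_tD_t=n$ can be imitated in the last-round game. Indeed, the client knows $y$, and by sufficiency she can regenerate her batch means from their pooled mean. ∎

### B. Three Lower Bounds

Consider any truthful mechanism with cap $B$ and expected reward $P$.

**Theorem 1.** Define $\tau\ge0$ by $\bar\Phi(\tau)=\min\{P/B,1/2\}$. Then

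$$2\bar C\le sB\varphi(\tau)\big(\chi_d+s\tau+3s\sqrt d\big).$$

**Theorem 2.** If $\rho\le1/2$, then

$$\Delta\le8\rho^2P\big(d+\log(B/P)\big)\le8\kappa^2B.$$

**Theorem 3.** For all parameter values,

$$B\ge\frac{c_l-25000\,dC}{4}\,\exp\Big(\frac{\nu}{64\,dm}\Big).$$

Appendices A–C contain the proofs. Note that $\nu/m\ge(N-1)/2$. The constants in Theorem 3 are not optimized.

**Remark 1.** To first order, $n$ samples raise a bounded reward in proportion to $\rho(n)$, and thus to $\sqrt n$. If $n=m$ is optimal, the total increase is about $2C$. After computation, this leaves only $C$ to pay for labeling. A larger surplus must come from terms of order $\rho^2$, which explains Theorem 2. When $c_l\gg dC$, the client would rather label only some of the time and compensate with larger batches. Theorem 3 shows that she can make this exponentially hard to detect.

**Remark 2.** Suppose $c_l\le C$ and the server pays exactly the cost, as in [1], so that $C\le P\le2C$. Since $B\varphi(\tau)\le(1+\tau)P$, Theorem 1 forces $\tau=\Omega(1/\kappa)$ as $\kappa\to0$. Thus paying at cost requires $B\ge Ce^{\Omega(1/\kappa^2)}$, even when labeling is cheap.

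### C. Time-Invariant Strategies

A polynomial price remains for the deviations allowed in [1].

**Proposition 1.** Suppose truthfulness is required only against constant batch sizes and constant gradient scalings.

(a) If $n_0\ge ND$, then $B\ge4C\sqrt{N/(Td)}$.

(b) If the reward depends only on $w_T$ and the test samples, then $B\ge\sqrt{2/d}\;CN^2D/(n_0+k)$.

The proof is in Appendix D. The hypothesis in (a) says that the initial model is worth one round of data. Part (b) covers every bounded function of the test loss.

## V. Truthful Incentive Mechanisms with Bounded Rewards

### A. Mechanism Design

The server computes $a$ by (3) and places a bet on $u$ on the client's behalf.

**Definition 3.** We use three bets with prize $B$.

- The *half-space bet* with threshold $\tau\ge0$ pays $B$ if $\langle u,a/|a|\rangle>\tau$, and $0$ otherwise.
- The *cosine bet*, for $d\ge2$, pays $\frac B2\big(1+\cos(\langle u,\omega(a)\rangle-\rho b)\big)$. Here $b$ solves $E[|v|(b-|v|)_+]=3$, and $\omega(a)$ is a unit vector with $\langle a,\omega(a)\rangle=\min\{|a|,b\}$.
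- The *tail bet* pays $B$ if the first coordinates $u_1$ and $a_1$ have the same sign and $s^2u_1^2\ge3\log(2+c_l/C)$. It pays $0$ otherwise.

The direction and sign of zero are fixed arbitrarily.

**Theorem 4.**

(a) Suppose $\kappa(1+\tau)^2/\varphi(\tau)\to0$ and $c_l\le(1-\varepsilon)C$ for a fixed $\varepsilon>0$. Then the half-space bet is eventually truthful for a prize

$$B=\big(1+O(\kappa(1+\tau))\big)\frac{2\bar C}{\rho\chi_d\varphi(\tau)},$$

and its expected reward is $(1+o(1))B\bar\Phi(\tau)$.

(b) Suppose $d\ge2$, $\Delta\le d\bar C/25$, and $\kappa$ is below an absolute constant. Then a convex combination of a half-space bet and a cosine bet is truthful with cap $O(\bar C/\kappa+\Delta_+/\kappa^2)$.

(c) For all parameter values, the tail bet is truthful for a prize $B\le4\pi C(s+1/s)(2+c_l/C)^{3/(2\rho^2)}$.

We prove this in Appendix E. Parts (a) and (b) use the following test.

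**Lemma 2.** Suppose that a client with $n$ labeled samples earns at most $V(\rho(n))$ in expectation, and that truthful play earns $V(\rho)$. Suppose also that

1. $V(\varrho)-\bar C\varrho^2/\rho^2$ is maximized over $[0,1)$ at $\varrho=\rho$;
2. $V(\rho)-V(0)\ge c_l+C$.

Then the reward is truthful.

*Proof.* Concavity of $\rho(n)^2$ gives $\bar C(\rho(n)^2/\rho^2-1)\le c_p(n-m)$. Condition 1 therefore rules out profitable deviations with $e=1$. Condition 2 rules out those with $e=0$. ∎

### B. Optimal Cap and Payment

Let $B_0=2\sqrt{2\pi}\,\bar C/(\rho\chi_d)$. Combining the bounds gives our main result.

**Theorem 5.**

(a) Fix $\varepsilon\in(0,1)$ and let $\kappa\to0$ with $c_l\le(1-\varepsilon)C$. Then $B^*=(1+o(1))B_0$. Moreover, for $1+\varepsilon\le B/B_0\le\kappa^{\varepsilon-1}$,

$$P^*(B)=(1+o(1))\;B\;\bar\Phi\Big(\sqrt{2\log(B/B_0)}\Big).$$

(b) Under the hypotheses of Theorem 4(b),

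$$B^*=\Theta\big(\bar C/\kappa+\Delta_+/\kappa^2\big).$$

(c) Let $N\to\infty$ with $d\ge2$ and all other parameters fixed. Then

$$B^*=\begin{cases}\Theta(\sqrt N), & c_l\le C,\\ \Theta(N), & C<c_l\le(1+d/25)\,C,\\ e^{\Theta(N)}, & c_l>25000\,dC.\end{cases}$$

Appendix F gives the proof.

**Remark 3.** In (a), the payment has order $\bar C/(\kappa\sqrt{1+\log(B/B_0)})$. By monotonicity and Theorem 1, this order persists for all larger caps that are polynomial in $1/\kappa$ times $B_0$. Raising the cap therefore helps very little. The condition $c_l\le C$ reads $D\ge c_l/(c_pT)$. This is the counterpart of the batch-size threshold in [1], which scales as $\sqrt{c_l/(c_pT)}$.

**Remark 4.** Suppose a reward depends only on the difference between $u$ and the client's prediction, as in [11]. Her data then raise it by at most $B$ times the total variation distance between $\mathcal N(0,I)$ and $\mathcal N(0,(1-\rho^2)I)$. That distance is $O(\rho^2\sqrt d)$. Such a reward needs $B=\Omega(C/(\rho^2\sqrt d))$, which exceeds $B_0$ by a factor of order $1/\rho$.

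## VI. Numerical Example

We evaluate the non-asymptotic bounds at $N=1000$, $T=101$, $D=50$, $d=10$ and $n_0=k=1$, so that $\rho^{-2}\approx10^5$. Even with free labeling, Theorem 1 requires $B\ge500C$. With cap $5000C$, it requires an expected reward of at least $80C$. By Proposition 1(b), a reward based on the final test loss needs a cap above $10^7C$.

## VII. Conclusion and Future Work

With bounded rewards, the three hidden choices of [1] are expensive to elicit even on a homogeneous quadratic task. The necessary reward range grows as $\sqrt N$, as $N$, or exponentially in $N$, depending on the ratio of labeling cost to computation cost.

Several questions remain. We locate the start of the exponential regime only up to a constant factor, and Theorem 3 uses the availability of very large batches. Our mechanisms assume batch sizes chosen before training, although the lower bounds also hold for adaptive choices. Finally, our bounds rely on the broadcast of the model, and we have not studied protocols that partly conceal it.

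## Appendix

In Appendices A–C, $R$ is the last-round reward from Lemma 1. Let $g(\varrho)=E\,R(v,u,y)$ when $u$ and $v$ have correlation $\varrho$. Since $R$ is bounded, $g$ is smooth on $(-1,1)$.

The function $g(\rho(n))-c_pn$ is maximized at $n=m$, where $m\rho'(m)/\rho=\nu/(2(m+\nu))$. The client can also do no work and announce a standard Gaussian vector. Hence

$$\rho g'(\rho)=2\bar C,\qquad g(0)\le P-C-c_l,\qquad g\le P\ \text{ on }[0,\rho]. \tag{4}$$

Also, if $0\le R\le B$ and $ER>0$, Jensen's inequality under the density $R/ER$ gives

$$E[RX]\le ER\cdot\big(\log Ee^X+\log(B/ER)\big). \tag{5}$$

### A. Proof of Theorem 1

Write $u=\rho v+\sqrt{1-\rho^2}\,Z$, where $Z$ is standard Gaussian and independent of $(v,y)$. Differentiating the density of $u$ given $v$ and using (4),

$$2\bar C=s\,E[R\langle v,Z\rangle]+s^2E[R(d-|Z|^2)]. \tag{6}$$

*The first term.* The variable $Z_1=\langle v,Z\rangle/|v|$ is standard normal and independent of $v$. We have $RZ_1\le\tau R+B(Z_1-\tau)_+$. Multiply by $|v|$ and take expectations. Since $E(Z_1-\tau)_+=\varphi(\tau)-\tau\bar\Phi(\tau)$ and $\tau B\bar\Phi(\tau)=\tau P$, we get

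$$E[R\langle v,Z\rangle]\le B\chi_d\varphi(\tau)+\tau\,\mathrm{Cov}(R,|v|). \tag{7}$$

Truthful reporting controls the covariance. Let

$$H(a,v)=E_{Z,y}\,R\big(a,\ \rho v+\sqrt{1-\rho^2}Z,\ y\big),\qquad G(v)=\sup_aH(a,v).$$

The functions $H(a,\cdot)$ are continuous, so the supremum can be taken over a countable set of $a$. Truthfulness then gives $E[R\mid v]=H(v,v)=G(v)$ almost surely.

By the Neyman–Pearson lemma for Gaussian shifts, each $\Phi^{-1}(H(a,\cdot)/B)$ is $s$-Lipschitz or identically infinite. The same holds for their supremum. Thus $|\nabla G|\le sB\,\mathcal I(G/B)$ almost everywhere, where $\mathcal I=\varphi\circ\Phi^{-1}$ is concave.

The Gaussian covariance identity [15] states that, for Lipschitz $f_1$ and $f_2$,

$$\mathrm{Cov}(f_1(v),f_2(v))=\int_0^1E\langle\nabla f_1(v),\nabla f_2(v_t)\rangle\,dt,$$

where $v_t$ is a $t$-correlated standard Gaussian copy of $v$. Applying it to $G$ and $|\cdot|$, and then using Jensen's inequality,

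$$\mathrm{Cov}(R,|v|)\le E|\nabla G|\le sB\,\mathcal I(P/B)\le sB\varphi(\tau). \tag{8}$$

*The second term.* For $\lambda>0$ we have $Ee^{\lambda(d-|Z|^2)}\le e^{d\lambda^2}$. Let $p=P/B$. Applying (5) and optimizing over $\lambda$,

$$E[R(d-|Z|^2)]\le2Bp\sqrt{d\log(1/p)}\le3B\sqrt d\,\varphi(\tau). \tag{9}$$

To check the last step for $p\le1/2$, let $h=\varphi(\tau)/p$, so that $h\ge\max\{\tau,\sqrt{2/\pi}\}$. Integrating the hazard rate gives $\log(1/p)\le\log2+\tau h\le\frac94h^2$. For $p>1/2$, use $2p\sqrt{\log(1/p)}\le\sqrt{2/e}<3\varphi(0)$.

Substituting (7)–(9) into (6) proves the theorem. ∎

### B. Proof of Theorem 2

By (4),

$$\Delta\le g(\rho)-g(0)-\rho g'(\rho)=-\int_0^\rho\varrho\,g''(\varrho)\,d\varrho .$$

Up to a constant, the log density of $(u,v)$ is

$$\ell(\varrho)=-\frac d2\log(1-\varrho^2)-\frac{|u+v|^2}{4(1+\varrho)}-\frac{|u-v|^2}{4(1-\varrho)}.$$

The first summand is convex. So for $0\le\varrho\le1/2$ we have $-\ell''\le4Q$, where

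$$Q=\frac{|u+v|^2}{2(1+\varrho)}+\frac{|u-v|^2}{2(1-\varrho)}$$

is chi-square with $2d$ degrees of freedom. Now $g''=E[R(\ell'^2+\ell'')]$, $R\ge0$ and $Ee^{Q/4}=2^d$. Hence (5) gives

$$-g''\le4E[RQ]\le16\,g\,\big(d+\log(B/g)\big).$$

The map $x\mapsto x(d+\log(B/x))$ increases on $(0,B]$, and $g\le P\le B$ on $[0,\rho]$. Integrating gives both inequalities. ∎

### C. Proof of Theorem 3

Condition on $y$, and rescale all means by $x\mapsto\sqrt m(x-\hat\theta)$. The optimal model becomes $\vartheta\sim\mathcal N(0,(m/\nu)I)$. The truthful mean has the density $p_\vartheta$ of $\mathcal N(\vartheta,I)$, and $tm$ samples give a mean with law $\mathcal N(\vartheta,I/t)$. We construct a mixed strategy that skips labeling with constant probability but reports a mean whose law is almost $p_\vartheta$.

*Step 1: a tail bound.* Let $\varphi_d$ be the standard Gaussian density, and let $q$ be this density conditioned on $|x|^2\le2d$. By Markov's inequality, $q\le2\varphi_d$. For such $x$, define the norm $\|X\|_x=|X|+|\langle x,X\rangle|$. If $Z\sim\mathcal N(0,\sigma^2I)$, then

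$$\Pr(\|Z\|_x\ge r)\le4\exp\big(-r^2/(16d\sigma^2)\big). \tag{10}$$

This follows from a union bound at level $r/2$, because $Ee^{|Z|^2/(4d\sigma^2)}\le\sqrt2$ and $\langle x,Z\rangle$ has variance at most $2d\sigma^2$.

*Step 2: weights that sum to one.* For $j\ge1$, put $t_j=256\,d\,8^j$ and $r_j=\frac12+2^{-j}$. In a hypothetical stream of samples, let $X_j$ be the mean of the first $t_jm$. Let $L(x)$ be the first $j$ with $\|X_j\|_x\le r_j$, and define

$$h_j(x)=\Pr(L(x)=j\mid X_j,\vartheta).$$

By sufficiency, $h_j(x)$ depends only on $x$ and $X_j$. It vanishes unless $\|X_j\|_x\le1$.

For $j\ge2$, the event $L(x)=j$ requires $\|X_{j-1}-X_j\|_x>2^{-j}$. This difference is independent of $(X_j,\vartheta)$ and has coordinate variance at most $1/t_{j-1}$. So (10) gives $h_j\le4e^{-2^{j+1}}$. Therefore $h_j\le16^{1-j}$ for all $j\ge1$.

Since $X_j\to\vartheta$ almost surely,

$$\sum_jE[h_j(x)\mid\vartheta]=1-\psi(x),\qquad 0\le\psi(x)\le\mathbf 1\{\|\vartheta\|_x\ge1/2\}. \tag{11}$$

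*Step 3: unbiased densities.* Let $\hat p_j$ be the density of $\mathcal N(X_j,(1-1/t_j)I)$. Then $E[\hat p_j\mid\vartheta]=p_\vartheta$. If $|x|^2\le2d$ and $\|X_j\|_x\le1$, then $|x-X_j|^2\le|x|^2+2$, and so

$$\hat p_j(x)\ge\varphi_d(x)\exp\Big(-1-\frac{d+1}{t_j-1}\Big)\ge\frac{\varphi_d(x)}3\ge\frac{q(x)}6. \tag{12}$$

*Step 4: the deviation.* Let $\delta=5/37$ and $\mu_j=6\delta\,16^{1-j}$, so that $\delta+\sum_j\mu_j=1$. The client randomizes before training.

- With probability $\delta$, she does no work and reports a draw from $q$.
- With probability $\mu_j$, she labels and processes $(t_j+1)m$ samples. This gives her $X_j$ and a conditionally independent $X'\sim p_\vartheta$. She draws her report from the sub-probability density $\hat p_j-(\delta/\mu_j)h_jq$, and reports $X'$ with the remaining probability.

That density is nonnegative by (12), because $(\delta/\mu_j)h_j\le1/6$. By (11), the density of her report given $\vartheta$ is

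$$\delta q+(1-\delta)p_\vartheta-\delta(1-\psi)q+\delta\Big(1-\int\psi q\Big)p_\vartheta\;=\;p_\vartheta+\delta\psi q-\delta p_\vartheta\int\psi q .$$

Its total variation distance from $p_\vartheta$ is at most $\delta\int\psi q$. By (10) and (11), the average of this quantity over $\vartheta$ is at most $4\delta e^{-\nu/(64dm)}$. Given $(\theta,y)$, her report is independent of $u$. She therefore loses at most $4\delta Be^{-\nu/(64dm)}$ in expected reward.

She saves $\delta c_l$ on labeling. Her extra computation costs at most $C\sum_j\mu_jt_j=24576\,\delta dC$. Truthfulness requires the net saving to be no larger than the loss, which gives the theorem. ∎

### D. Proof of Proposition 1

(a) Use batch size $\gamma^2D$ and scale each gradient by $\gamma\in(0,1)$. This saves $(1-\gamma^2)C$. Given $\theta$ and the past, the reported gradient is $\mathcal N(\gamma(w_{t-1}-\theta),I/D)$. The Kullback–Leibler divergence of the truthful law from the new law is therefore

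$$\tfrac12(1-\gamma)^2D\sum_tE|w_{t-1}-\theta|^2 .$$

Under truthful play,

$$E|w_t-\theta|^2=(1-\eta_t)^2E|w_{t-1}-\theta|^2+\eta_t^2\frac{d}{ND},$$

which is at most $d/(ND)$ by induction. Pinsker's inequality gives $(1-\gamma^2)C\le\frac12B(1-\gamma)\sqrt{Td/N}$. Divide by $1-\gamma$ and let $\gamma\to1$.

(b) By (1), $w_T$ is a combination of the round averages with nonnegative weights. Let $A>0$ be their sum. Given the test samples, $w_T$ is an isotropic Gaussian with coordinate variance at least $A^2/(n_0+k)$.

Halving one client's batch size saves her $C/2$. It preserves the mean and adds at most $A^2/(N^2D)$ to the variance. The relative increase is at most $x=(n_0+k)/(N^2D)$, so the divergence is at most $dx^2/4$. Pinsker's inequality gives $C/2\le Bx\sqrt{d/8}$. ∎

### E. Proof of Theorem 4

At correlation $\varrho$, the client's posterior is $u\sim\mathcal N(\varrho v,(1-\varrho^2)I)$.

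**(a)** Her best direction is $v/|v|$. So we take $V=BW$, where

$$W(\varrho)=E\,\Phi(\zeta),\qquad \zeta=\frac{\varrho|v|-\tau}{\sqrt{1-\varrho^2}},\qquad \zeta'=\frac{|v|-\varrho\tau}{(1-\varrho^2)^{3/2}}.$$

In particular, $W(0)=\bar\Phi(\tau)$ and $W'(0)=\chi_d\varphi(\tau)$.

Put $Q=|v|/\sqrt d$ and $\varrho_1=1/(2\sqrt d(1+\tau))$. Eventually $\varrho_1>\rho$. For $\varrho\le\varrho_1$,

$$\varphi(\zeta)\le\varphi(\tau)e^{Q/2},\qquad |\zeta|+|\zeta''|=O\big((1+\tau)(1+Q)\big),\qquad |\zeta'|=O\big(\sqrt d(1+Q)\big).$$

Since $W''=E[\varphi(\zeta)(\zeta''-\zeta\zeta'^2)]$ and $Ee^{Q^2/4}\le\sqrt2$, we get $|W''|=O(d(1+\tau)\varphi(\tau))$ on $[0,\varrho_1]$. Hence on $[0,\rho]$,

$$W'=\chi_d\varphi(\tau)\big(1+O(\kappa(1+\tau))\big).$$

Choose $B=2\bar C/(\rho W'(\rho))$, which has the stated size. Then $V-\bar C\varrho^2/\rho^2$ is stationary at $\rho$. It is concave on $[0,\varrho_1]$, because there $V''=O(\kappa(1+\tau))\,\bar C/\rho^2$.

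For $\varrho>\varrho_1$ its value is at most $B-\bar C/(4\kappa^2(1+\tau)^2)$. By hypothesis this is eventually below $-\bar C$, and so below the value at $\rho$. This proves condition 1 of Lemma 2.

Finally,

$$V(\rho)-V(0)=2\bar C\big(1+O(\kappa(1+\tau))\big), \tag{13}$$

which gives condition 2. Since $V(0)=B\bar\Phi(\tau)=\Omega\big(\bar C/(\kappa(1+\tau))\big)$, it also gives the expected reward.

**(b)** We first locate $b$. The equation $E[|v|(b-|v|)_+]=3$ implies $b^2\ge12$ and $b\le(d+3)/\chi_d$. It also implies $b^2>d/2$, since otherwise Chebyshev's inequality would give $3\le\frac d8\Pr(|v|^2<d/2)\le1$.

Using $\min\{x,b^2\}\ge x-x^2/(4b^2)$, we obtain

$$E\min\{|v|^2,b^2\}\ge d-\frac{d(d+2)}{\max\{48,2d\}}\ge1+\frac d4. \tag{14}$$

For the last step, the middle expression is at least $3d/4$ when $2\le d\le10$, and at least $2d/5$ when $d\ge10$.

Put $\beta=\rho b=O(\kappa)$, which we may assume is at most $\pi/2$. A unit vector $\omega$ yields expected cosine $\alpha(\varrho)\cos(\varrho\langle v,\omega\rangle-\beta)$, where $\alpha(\varrho)=e^{(\varrho^2-1)/2}$. Maximizing over $\omega$, we may take

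$$V=\tfrac B2(1+\alpha U),\qquad U(\varrho)=E\cos\big((\beta-\varrho|v|)_+\big).$$

Truthful play attains $V(\rho)$.

The function $U$ is concave, with $U=1-O(\beta^2)$, $\varrho U'\le\beta^2/4$ and $U'(\rho)=3\rho(1+O(\beta^2))$. Choose $B$ so that $V'(\rho)=2\bar C/\rho$. Then $B=(\sqrt e+o(1))\bar C/\rho^2$ as $\kappa\to0$. On $[0,1)$,

$$V''=\tfrac B2\,\alpha\big((1+\varrho^2)U+2\varrho U'+U''\big)\le B(1+\beta^2/4)<2\bar C/\rho^2 .$$

So condition 1 holds.

Next, note that $b^2-(b-|v|)_+^2=\min\{|v|^2,b^2\}+2|v|(b-|v|)_+$. Expanding $\alpha$ and the cosine, and using (14),

$$V(\rho)-V(0)=(1+o(1))\frac{\bar C}4\Big(7+E\min\{|v|^2,b^2\}\Big)\ge\bar C\Big(2+\frac d{20}\Big)$$

for small $\kappa$.

Give this bet weight $\lambda$, and give weight $1-\lambda$ to the half-space bet with $\tau=0$. For the latter, condition 1 and (13) hold regardless of $c_l$. The same combination of the two functions $V$ satisfies condition 1. Its gain $V(\rho)-V(0)$ is at least $\bar C(2-O(\kappa)+\lambda d/20)$.

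Condition 2 asks for a gain of $2\bar C+\Delta$. It holds for some $\lambda=20(\Delta_+/\bar C+O(\kappa))/d\le1$. The resulting cap is

$$O(\bar C/\kappa+\lambda\bar C/\rho^2)=O(\bar C/\kappa+\Delta_+/\kappa^2).$$

**(c)** Let $x_0^2=3\log(2+c_l/C)$ and $X=s|u_1|$. The client's best guess is the sign of $v_1$. With $n$ samples she wins with probability

$$S(n)=E\big[\Phi(s_n|u_1|);\,X\ge x_0\big],\qquad s_n^2=\frac{\rho(n)^2}{1-\rho(n)^2}=\frac{nK}{\nu(n+K+\nu)}.$$

Both $s_n$ and $S$ are concave in $n$. So $B=c_p/S'(m)$ makes $n=m$ optimal when $e=1$.

Let $M=E[X\varphi(X);X\ge x_0]$. Since $K+\nu\ge m$, we have $M/4\le mS'(m)\le M/2$. Hence $2C\le BM\le4C$.

Jensen's inequality gives $\Phi(x)-\frac12\ge x\varphi(x)e^{x^2/3}$ for $x\ge0$. Therefore

$$B\big(S(m)-S(0)\big)\ge2Ce^{x_0^2/3}\ge c_l+C,$$

and labeling is optimal. Direct integration gives $M=\frac{s}{\pi(1+s^2)}e^{-x_0^2/(2\rho^2)}$, which yields the bound on $B$. ∎

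### F. Proof of Theorem 5

(a) Theorem 1 gives $B^*\ge(1-O(\rho))B_0$, for any $c_l$. Theorem 4(a) with $\tau=0$ gives the matching upper bound.

Let $\tau_B=\sqrt{2\log(B/B_0)}$, so that $\rho\chi_dB\varphi(\tau_B)=2\bar C$. In the stated range, $\tau_B$ is bounded away from zero and is $O(\sqrt{\log(1/\kappa)})$.

For any truthful mechanism with cap $B$, Theorem 1 gives $\varphi(\tau_B)\le\varphi(\tau)\big(1+O(\rho(1+\tau))\big)$. Taking logarithms, $\tau\le\tau_B+O(\rho)$. By the hazard-rate bound,

$$P\ge B\bar\Phi(\tau)\ge(1-o(1))B\bar\Phi(\tau_B).$$

Conversely, use the half-space bet with $\tau^2=\tau_B^2-\sqrt\kappa$. Theorem 4(a) applies, since $\kappa(1+\tau)^2/\varphi(\tau)=O(\kappa^\varepsilon\log(1/\kappa))$. The prize is $Be^{-\sqrt\kappa/2}\big(1+O(\kappa(1+\tau))\big)$, which is eventually at most $B$. The expected reward is $(1+o(1))B\bar\Phi(\tau_B)$.

(b) Combine Theorems 1, 2 and 4(b).

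(c) By (2), $\kappa^{-2}=\Theta(N)$. Also $\Delta\le c_l-C$ and $\Delta\to c_l-C$. The first two cases follow from (b). The third follows from Theorems 3 and 4(c). ∎

## References

[1] Y. Zhao, X. Gong and S. Mao, "Truthful incentive mechanism for federated learning with crowdsourced data labeling," arXiv:2302.00106, 2023.

[2] Y. Cai, C. Daskalakis and C. Papadimitriou, "Optimum statistical estimation with strategic data sources," COLT, 2015.

[3] A. B. Akbay and C. Tepedelenlioglu, "Distributed stochastic gradient descent with cost-sensitive and strategic agents," arXiv:2212.02049, 2022.

[4] F. E. Dorner, N. Konstantinov, G. Pashaliev and M. Vechev, "Incentivizing honesty among competitors in collaborative learning and optimization," NeurIPS, 2023.

[5] D. Chakarov, N. Tsoy, K. Minchev and N. Konstantinov, "Incentivizing truthful collaboration in heterogeneous federated learning," arXiv:2412.00980, 2024.

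[6] N. Ananthakrishnan, S. Bates, M. I. Jordan and N. Haghtalab, "Delegating data collection in decentralized machine learning," arXiv:2309.01837, 2023.

[7] H. Bastani and G. Cachon, "The human-AI contracting paradox," working paper, 2025.

[8] Q. Yin, Z. Su and S. Li, "Overcoming the incentive collapse paradox," ICML, 2026.

[9] J. D. Hartline, Y. Li, L. Shan and Y. Wu, "Optimization of scoring rules," arXiv:2007.02905, 2020.

[10] M. Papireddygari and B. Waggoner, "Contracts with information acquisition, via scoring rules," arXiv:2204.01773, 2022.

[11] F. Wu, "Incentivizing information acquisition," arXiv:2410.13978, version of December 2026.

[12] Y. Li and J. Libgober, "Optimal scoring for dynamic information acquisition," working paper, 2023.

[13] J. Keppo, G. Moscarini and L. Smith, "The demand for information: More heat than light," *Journal of Economic Theory*, 2008.

[14] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Operations Research*, 2015.

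[15] S. G. Bobkov, F. Götze and C. Houdré, "On Gaussian and Bernoulli covariance representations," *Bernoulli*, 2001.
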